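# RECOVERING MIXTURES OF SIGNALS FROM THE SHORT-TIME FOURIER TRANSFORM MAGNITUDE: TWO OVERLAP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Almost every signal is determined by its Short-Time Fourier Transform (STFT) magnitude if the window is nowhere-vanishing and its length $W$ exceeds the hop $L$ and is at most half the signal length. We extend this theorem, for every nowhere-vanishing window, to mixtures of $r$ signals, where only the sum of the $r$ squared magnitudes is observed. Almost all sufficiently long mixtures are determined up to unitary mixing if $W>rL$. This condition is necessary for long complex mixtures, and for real ones only the case $W=rL$ is left undecided. We then find the exact threshold of the semidefinite relaxation for a fixed window with $W>rL$ and i.i.d. samples with a positive density. With probability tending to one exponentially in the signal length, the mixture is the unique solution if $W\ge(r+1)L$, and is not otherwise. For $r=1$, this proves, for long signals, both sides of the phase transition observed numerically at $W=2L$.

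**Index Terms**— Short-Time Fourier Transform magnitude, mixed states, unique representation, semidefinite relaxation, phase transition.

## 1. INTRODUCTION

STFT phase retrieval asks for a signal given the Fourier magnitudes of its windowed sections. It arises in speech processing, pulse measurement and ptychography. Often the detector does not see a single signal. If the specimen fluctuates during an exposure, for example, the intensities of several signals are added. Thibault and Menzel [7] showed in experiments and simulations that low-rank mixtures can be reconstructed, and the mixing ambiguities are discussed in [8]. We ask how much overlap between sections a mixture of $r$ signals requires.

We make two contributions.

*(i) Uniqueness threshold:* For one signal, early guarantees need known initial samples [3] or unit hop [4]. Jaganathan, Eldar and Hassibi proved that almost all signals of length $N$ are determined if the window is nowhere-vanishing and $L<W\le N/2$ ([1, Theorem 3.1] for real signals, [2] for complex ones). Later work treats unknown windows and reduces the number of measurements [5, 6], again for one signal.

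Our Theorem 3.1 holds for every $r$, under the condition $W>rL$ and an explicit lower bound on $N$. For $r=1$ these are exactly the hypotheses of [1]. For long complex mixtures, $W>rL$ cannot be weakened. We know of no earlier sharp overlap condition for $r\ge2$ and general $L$.

*(ii) Threshold of the convex program:* The relaxation proposed in [9] is exact for $L=1$ [1, Theorem 4.1]. For almost all signals it is also exact when $W\ge2L$, provided the first $\lfloor L/2\rfloor+1$ samples are known [2, Theorem IV.1]. Both papers observe a phase transition at $W=2L$ and ask for its analysis.

We show that for a fixed nowhere-vanishing window and long i.i.d. mixtures, the transition is at $W=(r+1)L$ (Theorem 4.1). No samples are assumed known. In particular, for $rL<W<(r+1)L$ the data determine the mixture but the relaxation does not single it out.

Flexes and their dual certificates are borrowed from rigidity theory [10, 11], which was applied to Gram matrices in [12]. The persistence of a positive semidefinite certificate near an infinitesimally rigid point is a known principle there; see [13]. Section-by-section extension goes back to [3].

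Section 2 fixes the model and notation. Sections 3 and 4 establish the two thresholds, and Section 5 lists open questions.

## 2. PROBLEM SETUP

Let $\mathbb F=\mathbb R$ (with $\beta=1$) or $\mathbb F=\mathbb C$ (with $\beta=2$). All matrices are over $\mathbb F$, and all dimensions are real dimensions. A *mixture* is a matrix $x\in\mathbb F^{N\times r}$. Its columns are the signals and its rows $x[0],\dots,x[N-1]$ are the samples.

Throughout, $N\ge 2W$ and the window $w\in\mathbb F^W$ is nowhere-vanishing: $w[n]\neq0$ for $0\le n<W$. It is zero elsewhere. We observe

$$Y_w[m,k]=\sum_{\nu=1}^r\Big|\sum_{n=0}^{N-1}x[n,\nu]\,w[mL-n]\,e^{-2\pi \mathrm{i}kn/N}\Big|^2 \tag{1}$$

for $0\le k<N$ and, as in [2], for every $m$ whose *section* $I_m=[mL-W+1,mL]\cap[0,N-1]$ is nonempty.

Let $D_m$ restrict a signal to $I_m$ and multiply it by the window. For Hermitian $P$, let $R(P)[d]=\sum_nP[n+d,n]$, where $d\ge0$ is the *lag*. Since $N\ge2W$, an inverse DFT shows that knowing (1) is equivalent to knowing the *data* $\mathcal A_m(xx^*)$, where

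$$\mathcal A_m(X)=R(D_mXD_m^*).$$

**Trivial ambiguities:** The data depend only on $xx^*$, and $yy^*=xx^*$ if and only if $y=x\Gamma$ with $\Gamma$ unitary (orthogonal if $\mathbb F=\mathbb R$). These matrices form a group of dimension $g=\beta r(r-1)/2+(\beta-1)r$. We call $x$ *determined* if every $y\in\mathbb F^{N\times r}$ with the same data has this form.

We use the following notation.

- $V=W-L$ is the overlap. A section is *full* if it has $W$ samples. A *chain* is a set of consecutive sections.
- *Generic* means outside the zero set of a nonzero real polynomial. A matrix with polynomial entries generically has its maximal rank.
- $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$. The letter $T$ always denotes a Hermitian Toeplitz matrix. The real-linear functionals of $R(P)$ are exactly the maps $\langle T,P\rangle$.
- $\{x,h\}=xh^*+hx^*$. A *flex* of a chain at $x$ is a matrix $h$ on its samples with $\mathcal A_m(\{x,h\})=0$ for all its sections.
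- A flex is *trivial* if $h=x\Theta$ with $\Theta^*=-\Theta$. For $x$ of rank $r$, this is equivalent to $\{x,h\}=0$. The chain is *rigid* at $x$ if $x$ has rank $r$ on it and all flexes are trivial.
- When a section is adjoined to a neighbor, we split $p=D_mx=(a;b)$ into $V$ shared rows $a$ and $\ell$ new rows $b$, with $1\le\ell\le L$. If it is adjoined on the left, we first reverse the rows, which only conjugates $R$. Square matrices are split into blocks in the same way.

## 3. UNIQUE RECOVERY

The proofs in [1, 2] rest on polynomial factorization, which leaves finitely many candidates for each section. For $r\ge2$ a section leaves a continuum of candidates. We show that each further section lowers the dimension of this continuum. Once the candidates are finite in number, one more section removes the wrong ones.

We use standard facts on semialgebraic sets [14]: such a set is null unless it has interior, selections exist and are smooth on some open subset, and the fiber dimension formula holds.

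**Theorem 3.1.** *Let $w$ be nowhere-vanishing and $N\ge2W$.*

1. *If $W>rL$ and $N\ge 2W+\beta(r-1)WL$, then almost all $x\in\mathbb F^{N\times r}$ are determined by (1).*
2. *Let $N>r^2L$. If $\mathbb F=\mathbb C$ and $W\le rL$, or if $\mathbb F=\mathbb R$ and $W<rL$, then almost no $x$ is determined by (1).*

*Proof.* 1. Put $\kappa=\beta(r-1)W$. There are at least $\lfloor(N-W+1)/L\rfloor\ge\kappa+1$ full sections. Let $m_*$ be the $(\kappa+1)$-th, and let $\mathcal C$ be the chain of the $\kappa+1$ sections just before it. By Lemma 3.3, $\mathcal C$ is rigid at generic $x$.

If $\mathcal C$ has $n$ samples, the positive semidefinite matrices of rank at most $r$ on them form a set of dimension $\delta=\beta rn-g$. The data on $\mathcal C$ that arise from infinitely many such matrices therefore form a set of dimension less than $\delta$. By rigidity, the map from $x$ to its data on $\mathcal C$ has generic rank $\delta$, so the preimage of that set is null. Thus, for almost all $x$, there are finitely many candidates for $yy^*$ on $\mathcal C$. They do not depend on the new samples of section $m_*$.

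Fix a factor with $r$ columns for each candidate. Let $a'$ be its rows shared with section $m_*$, weighted by that section's window. By Lemma 3.4 and Fubini's theorem, for almost all $x$, every $y$ with the same data satisfies $yy^*=xx^*$ on $I_{m_*}$. After a unitary change, $y=x$ there.

Now adjoin the remaining sections in both directions, using Lemma 3.4 with $a'=a$. At each step $b'a^*=ba^*$. Since $V\ge r$, a generic $a$ has rank $r$, so $b'=b$. Hence $y=x$.

2. The data lie in a space of dimension $\sum_m(\beta|I_m|-\beta+1)$, and each sample lies in at most $r$ sections. In the complex case there are more than $r^2$ sections, so this dimension is less than $2rN-r^2$. In the real case some residue class modulo $L$ is covered at most $r-1$ times, so it is at most $rN-r^2$. In both cases it is less than $\beta rN-g$. By the constant rank theorem, the fiber through a generic $x$ has dimension greater than $g$. □

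For the rest of this section, $W>rL$. If $T_{22}$ is invertible, put

$$Z_T=(I;\,-T_{22}^{-1}T_{21}),\qquad S_T=Z_T^*TZ_T,$$

so that $TZ_T=(S_T;0)$. We say that $T$ *balances* $p=(a;b)$ if $T_{22}$ is invertible and $p=Z_Ta$. In that case, for all $h=(h_1;h_2)$,

$$\langle T,\{p,h\}\rangle=\langle S_T,\{a,h_1\}\rangle,\qquad \langle T,pp^*\rangle=\langle S_T,aa^*\rangle. \tag{2}$$

**Lemma 3.1.** *For generic $p$, (i) the derivative of $R(pp^*)$ with respect to $b$ is injective, and (ii) some $T$ balances $p$.*

*Proof.* Let column $\nu$ of $a_0$ be the unit vector at position $(\nu-1)\ell\le V-1$. At $p=(a_0;0)$, the entry of $b$ at position $n\in[V,V+\ell-1]$ and column $\nu$ enters the derivative only at lag $n-(\nu-1)\ell$. These lags are positive and distinct. So (i) holds at this point, and hence generically.

A matrix $T$ annihilates the range of the derivative exactly when

$$T_{21}a+T_{22}b=0. \tag{3}$$

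Where (i) holds, these equations in $T$ are independent, so the orthogonal projection of $I$ onto their solution space is rational in $p$. It equals $I$ at $(a_0;0)$. Its lower right block is therefore generically invertible. □

**Lemma 3.2.** *If $H\ne0$ is a $V\times V$ Hermitian matrix, then $T\mapsto\langle S_T,H\rangle$ does not vanish on any nonempty open set.*

*Proof.* Let $H[\cdot,i]$ be the first nonzero column of $H$. Let $Z$ be any $(V+\ell)\times V$ matrix with top block $I$, and let $z$ be its last row. The columns of $ZHZ^*$ before column $i$ vanish, so

$$R(ZHZ^*)[V+\ell-1-i]=z\,H[\cdot,i]. \tag{4}$$

The function in the lemma is rational, so if it vanishes on an open set, it vanishes identically. The derivative of $S_T$ in direction $\dot T$ is $Z_T^*\dot TZ_T$. It would follow that $R(Z_THZ_T^*)=0$ for all $T$.

For $T=I+\epsilon\dot T$, the last row of $Z_T$ is $-\epsilon$ times the last row of $\dot T_{21}$, up to $O(\epsilon^2)$. That row of $\dot T_{21}$ is arbitrary, so (4) gives $H[\cdot,i]=0$, a contradiction. □

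**Lemma 3.3.** *A chain consisting of a section with at least $V$ samples, followed by $\beta(r-1)W$ full sections, is rigid at generic $x$.*

*Proof.* For a chain, let $f$ be the generic dimension of its space of flexes, minus $g$. Consider first one section of length $n$. The derivative of $R(pp^*)$ is onto when the only nonzero entry of $p$ is in its first row. Its generic rank is thus $\beta n-\beta+1$. Since $g\ge\beta-1$, we get $f\le\beta(r-1)W$.

Adjoin a full section on the right, and take $x$ generic on the longer chain. By Lemma 3.1(i), restriction of flexes to the shorter chain is injective, so $f$ does not increase. It remains to show that $f$ decreases when it is positive.

Let $h$ be a nontrivial flex of the shorter chain. Let $h_1$ be its weighted rows shared with the new section, and put $H=\{a,h_1\}$. Then $H\neq0$. Otherwise, after subtracting a trivial flex, $h$ would vanish on these rows. Lemma 3.1(i), applied from right to left, would then make it vanish everywhere.

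Let $T_0$ balance the new section. By Lemma 3.2, there are $T$ arbitrarily near $T_0$ with $\langle S_T,H\rangle\ne0$. Change the new samples slightly so that $p=Z_Ta$. Property (i) persists, and by (2) the flex $h$ has no extension to the new section. At this point the longer chain has a strictly smaller space of flexes. The same then holds generically. □

**Lemma 3.4.** *Almost every $a$ has the following property. For each fixed $a'\in\mathbb F^{V\times r}$ and almost every $b$, if $q=(a';b')$ satisfies $R(qq^*)=R(pp^*)$, then $qq^*=pp^*$.*

*Proof.* Take $a$ such that Lemma 3.1 holds for generic $b$. Suppose the exceptional $b$ have positive measure. Then, on some open set where Lemma 3.1 holds, there is a smooth choice $b'(b)$ with $R(qq^*)=R(pp^*)$ and $qq^*\ne pp^*$.

Differentiating shows that the range of the derivative with respect to $b$ at $p$ lies in the range of the derivative with respect to $b'$ at $q$. The first range has the largest possible dimension $\beta r\ell$, so the two are equal. By (3), every $T$ that balances $p$ also balances $q$.

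Put $H=a'a'^*-aa^*$. For such $T$, (2) gives $\langle S_T,H\rangle=0$. As $b$ runs over the open set, these $T$ form a nonempty open set. Lemma 3.2 gives $H=0$, so $qq^*-pp^*=Z_THZ_T^*=0$, a contradiction. □

## 4. RECOVERY ALGORITHM

The data are linear in $X=xx^*$. Dropping the rank constraint gives the program of [9, 1], which does not depend on $r$.

---

**Algorithm 1** Recovery of a mixture

**Input:** $Y_w$, $w$, $L$, $r$. **Output:** a mixture $x_\star$.

- Compute the data from $Y_w$, and find a solution $X_\star$ of
$$\text{minimize }\operatorname{tr}X\quad\text{subject to}\quad \mathcal A_m(X)=\mathcal A_m(xx^*)\ \text{ for all } m,\quad X\succeq0. \tag{R}$$
- Return a factor $x_\star$ of a best rank-$r$ approximation of $X_\star$.

---

**Theorem 4.1.** *Fix $r$, $L$ and a nowhere-vanishing window with $W>rL$. Let the rows of $x$ be i.i.d. with an everywhere positive density on $\mathbb F^r$. There are $C,\gamma>0$, independent of $N\ge 2W$, such that the following holds with probability at least $1-Ce^{-\gamma N}$.*

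1. *If $W\ge(r+1)L$, then $xx^*$ is the only feasible point of (R).*
2. *If $W<(r+1)L$, then (R) has a feasible point $X\neq xx^*$ with $\operatorname{tr}X\le\operatorname{tr}xx^*$. The inequality is strict unless the $L$ sums $\sum_i|w[j+iL]|^2$, $0\le j<L$, are all equal.*

For the rectangular window, the sums in part 2 are not all equal, so Algorithm 1 returns a wrong mixture.

*Proof.* Lemmas 4.2 and 4.3 each provide a chain of fixed length and a nonempty open set of values on its samples. The number of translates of this chain with disjoint samples grows linearly in $N$. Each falls in the open set independently, with the same positive probability. So at least one does, except with probability $Ce^{-\gamma N}$. With Lemma 4.3, this proves part 2.

For part 1, let $X$ be feasible. If $L\ge2$, Lemma 4.2 shows that $X$ agrees with $xx^*$ on the principal block of some full section. If $L=1$, this always holds: for $m<W$ we have $I_m=[0,m]$, and lag $d$ of this section determines $X[m,m-d]$ from the block on $[0,m-1]$.

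Almost surely, Lemma 4.1 extends the agreement section by section until all samples are covered. Write $X=yy^*$. On each of these sections, $y=x\Gamma_m$ with $\Gamma_m\Gamma_m^*=I_r$. Since $x$ has rank $r$ on the overlaps, the $\Gamma_m$ coincide, and $X=xx^*$. □

The lags $d\ge\ell$ of $R(pp^*)$ do not involve $bb^*$, so they are affine in $b$. Call $a$ *good* if it has rank $r$ and this affine map is injective. This is an open condition. The next lemma extends the sequential argument of [3, 2] to mixtures.

**Lemma 4.1.** *If $W\ge(r+1)L$, then generic $a$ is good. If $a$ is good, $P\succeq0$, $P_{11}=aa^*$ and $R(P)=R(pp^*)$, then $P=pp^*$.*

*Proof.* Since $V\ge r\ell$, the lags used by $a_0$ in Lemma 3.1 are all at least $\ell$. So $a_0$ is good, and hence so is generic $a$.

Positivity gives $P_{21}=b'a^*$ and $P_{22}=b'b'^*+U$ for some $b'$ and some $U\succeq0$. The lags $d\ge\ell$ give $b'=b$. Lag $0$ then gives $\operatorname{tr}U=0$. □

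**Lemma 4.2.** *Let $W\ge(r+1)L$ and $L\ge2$. There are a chain of full sections and a nonempty open set of $x$ on its samples for which $xx^*$ is the only positive semidefinite matrix on these samples with the same data on the chain.*

*Proof.* A *certificate* on a chain is a matrix $\Omega=\sum_mD_m^*T_mD_m$. The value $\langle\Omega,X\rangle$ depends only on the data of $X$. We join a left chain and a right chain, which share a set $O$ of $V$ samples.

*Step 1: the right chain.* Let $\pi$ be a real polynomial of degree $L$ with distinct zeros on the unit circle. Identify vectors of length $W$ with polynomials, and define $T^\pi\succeq0$ by

$$v^*T^\pi v=\sum_{\pi(\omega)=0}|v(\omega)|^2.$$

This matrix is real Toeplitz, and its kernel consists of the multiples of $\pi$. The first $V$ coefficients of a multiple are arbitrary and determine it. The same is true of the last $V$. Let $Z_\pi$ map the first $V$ coefficients to the whole multiple.

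We use $\pi(\zeta)=\pi_0(\zeta)(1-2t\zeta+\zeta^2)$, where $\pi_0=1$ for $L=2$ and $\pi_0=1+\zeta^{L-2}$ otherwise. All but finitely many $t\in(-1,1)$ are admissible. Write $1/\pi=\sum_j\alpha_j\zeta^j$. The last row of $Z_\pi$ is $(\alpha_{V-1},\dots,\alpha_0)$, and $\alpha_j$ has degree exactly $j$ in $t$. By (4),

$$\text{for every Hermitian }H\neq0,\text{ some admissible }t\text{ gives }R(Z_\pi HZ_\pi^*)\neq0. \tag{5}$$

On a chain starting with $O$, take $T_m=T^{\pi_m}$, and call the certificate $\Omega_0$. Its kernel is the column space of a matrix $F_0$ that equals $I$ on $O$ and is invertible on the last $V$ samples of each section.

We can choose the chain and the $\pi_m$ so that the map from $H$ to the data of $F_0HF_0^*$ is injective. Indeed, while its kernel contains some $H\ne0$, (5) lets us append a section that removes $H$ from the kernel. This ends after finitely many steps.

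The principal block of $\Omega_0$ off $O$ is positive definite, and the Schur complement of $\Omega_0$ on $O$ is zero. The derivative of the Schur complement at $\Omega_0$ is $\dot\Omega\mapsto F_0^*\dot\Omega F_0$. As a function of the $\dot T_m$, it is the adjoint of the injective map above, so it is onto.

By the submersion theorem, every small Hermitian $E$ is the Schur complement of a certificate $\Omega_E$ that is positive definite off $O$, with $\Omega_E\to\Omega_0$ as $E\to0$. Let $F_E$ be the matrix that equals $I$ on $O$ and has $\Omega_EF_E=0$ off $O$. Then $F_E\to F_0$.

*Step 2: the left chain.* Take $1+\beta(r-1)W$ full sections ending with $O$, and take $x$ generic on them. Let $x_O$ be its restriction to $O$. By Lemmas 3.3 and 4.1, we may assume that:

- this chain is rigid at $x$;
- the shared rows of each of its sections, adjoined on the left, are good;
- the shared rows of $F_0x_O$ in each section of the right chain are good, since they are invertible linear images of $x_O$.

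We build a certificate $\Omega'$ on the left chain that is positive definite off $O$ and has $\Omega'x=0$ off $O$. Process the sections from left to right. Each treats its own first $L$ samples, which no later section contains.

Put $T_m=\lambda I+T'$, where $T'$ vanishes at lags below $L$. Choose $\lambda$ so large that the sum built so far is positive definite on all treated samples. The term $T'$ does not affect that block. By goodness and duality, $T'\mapsto T'_{21}a$ is onto. So $T'$ can be chosen to cancel the $L$ current rows of $\Omega'x$.

*Step 3: joining the chains.* Let $E'$ be the Schur complement of $\Omega'$ on $O$. Let $P_\perp$ project onto the orthogonal complement of the columns of $x_O$. For small $\eta>0$, put

$$E=\eta(P_\perp-E'),\qquad \Omega=\eta\Omega'+\Omega_E,$$

and extend $x$ to the right chain as $F_Ex_O$. The matrix $\Omega$ is positive definite off $O$ and has Schur complement $\eta P_\perp$. Hence $\Omega\succeq0$, and its kernel is the column space of $x$.

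The joined chain is rigid at $x$. Indeed, after subtracting a trivial flex, any flex vanishes on the left chain. For small $\eta$ the shared rows on the right remain good, so it vanishes there too.

*Step 4: openness.* Rigidity persists near $x$. The tuples $(T_m)$ with $\Omega x=0$ form the annihilator of the range of the derivative of the data map. This derivative has locally constant rank, so the annihilator varies continuously. Every nearby $\tilde x$ thus has a certificate $\tilde\Omega$ near $\Omega$ with $\tilde\Omega\tilde x=0$. The positive eigenvalues persist, so $\tilde\Omega\succeq0$ and its kernel is the column space of $\tilde x$.

If $X\succeq0$ has the data of $\tilde x\tilde x^*$, then $\langle\tilde\Omega,X\rangle=0$, so $X=\tilde xH\tilde x^*$ for some Hermitian $H$. Then $X-\tilde x\tilde x^*=\{\tilde x,h\}$ with $h=\tilde x(H-I)/2$. This $h$ is a flex, so rigidity gives $X=\tilde x\tilde x^*$. □

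**Lemma 4.3.** *Let $rL<W<(r+1)L$. There are a chain of full sections and a nonempty open set of values on its samples such that, whenever $x$ takes such values, the conclusion of Theorem 4.1, part 2, holds.*

*Proof.* Write $W=rL+\rho$ with $1\le\rho\le L-1$. Relabel so that $I_m=[mL,mL+W-1]$ for $m\in\mathbb Z$. Use the chain $0,\dots,2K$ with $K$ large. The samples lying in no other section form $Q=[V,(2K+1)L-1]$.

For $0\le j<L$, sample $iL+j$ lies in sections $i-r,\dots,i$ if $j<\rho$, and in sections $i-r+1,\dots,i$ otherwise. Fix a residue $c\in[\rho,L-1]$.

*Step 1: a diagonal matrix with zero data.* Let $G_j(\zeta)$ be the Laurent polynomial whose coefficient of $\zeta^m$ is the squared modulus of the weight of sample $j$ in section $m$. A unit diagonal entry at $iL+j$ then has lag-0 data $\zeta^iG_j$.

For $j\neq c$, define a diagonal matrix $\Delta_{j,s}$ as follows. Its entries at the samples $iL+j$ are the coefficients of $\zeta^i$ in $\zeta^sG_c$. Its entries at the samples $iL+c$ are those in $-\zeta^sG_j$. All other entries are zero.

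This matrix has zero data and trace $G_c(1)-G_j(1)$. Each section contains as many of its positive entries as negative ones, because both numbers count the terms in one coefficient of the product $\zeta^sG_cG_j$.

Let $\Delta^+$ be the sum of all $\Delta_{j,s}$ supported in $Q$. On $Q$, its diagonal is negative at residue $c$ and positive elsewhere. If no $\Delta_{j,s}$ has positive trace, put $\Delta=\Delta^+$. Otherwise choose $j$ with positive trace, and put $\Delta=\epsilon\Delta^+-\Delta_{j,K}$ for small $\epsilon>0$.

In both cases $\Delta$ has zero data and $\operatorname{tr}\Delta\le0$. The inequality is strict unless all $G_j(1)$ are equal, and these numbers are the sums in the theorem. The diagonal of $\Delta$ is positive on $Q$ outside a set $\mathcal N$ that has at most $r$ points in each section. Near the ends of $Q$, the set $\mathcal N$ is the residue class $c$.

Let $u_0,\dots,u_{r-1}$ be the standard unit rows, indexed modulo $r$. Define $x_0$ by assigning them cyclically to the points of $\mathcal N$, in order, with zeros elsewhere. Let $\Pi$ be the diagonal indicator of $\mathcal N$. Two points with the same row never share a section, so $\Pi-x_0x_0^*$ has zero data and zero trace.

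*Step 2: moving data into $Q$.* We claim the following for large $K$. Suppose a finitely supported Hermitian matrix has zero diagonal, and its data vanish at all $(m,d)$ with $|I_m\cap Q|\le d$. Then some Hermitian $B$ on $Q\times Q$, with zero diagonal, has the same data.

Treat each lag $d\ge1$ separately. For $m=0,\dots,K-1$ in turn, cancel a nonzero datum $(m,d)$ with the entry joining the last sample of $I_m$ to the sample $d$ places earlier. This pair lies in $Q$, and it affects only sections $m,\dots,m+r$. Proceed symmetrically from the right, down to $m=K+r+1$.

What remains is the lag-$d$ data of a finitely supported matrix, and it is supported on sections $K,\dots,K+r$. Such data form a finite-dimensional space that, up to translation, does not depend on $K$. They are therefore realized by lag-$d$ entries within a bounded distance of sample $KL$. For large $K$ these entries lie in $Q\times Q$, which proves the claim. We choose $B$ to depend linearly on the data.

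*Step 3: the end equations.* Let $y$ be supported on the samples of the chain outside $Q$, and let $h$ be supported on $Q$. Step 2 applies to $\{y,h\}$ provided that

$$\mathcal A_m(\{y,h\})[d]=0\quad\text{whenever}\quad 0<|I_m\cap Q|\le d<W. \tag{6}$$

We find $y_0$ for which these linear equations in $h$ are independent and are satisfied by $h=x_0$.

At the left end, the equations have $0\le m\le r-1$ and $(m+1)L\le d<W$. Put $y_0[iL]=u_{i+1}$ for $0\le i\le r-1$, with zeros at the other samples left of $Q$.

Sample $iL$ lies only in sections $m\le i$. The points of $\mathcal N$ in those sections are $(r-1+k)L+c$ for $0\le k\le i$, and they carry the rows $u_k$. The only match is $i=r-1$, $k=0$, at lag $c<L$. This lag does not occur in (6), so $x_0$ satisfies the equations.

For independence, note that the numbers $\xi_{i,d}=h[iL+d]u_{i+1}^*$, for $iL+d\in Q$, are distinct coordinates of $h$. Put $i(m)=m+\lfloor(W-1-d)/L\rfloor$. Then $i(m)\le r-1$, and $i(m)L+d$ is among the last $L$ samples of $I_m$, hence in $Q$. Equation $(m,d)$ contains $\xi_{i(m),d}$ with a nonzero coefficient, and otherwise only $\xi_{i,d}$ with $i<i(m)$. So the system is triangular.

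The right end is symmetric, because reflection preserves the range $[\rho,L-1]$ of residues. For large $K$, the two ends involve disjoint rows of $h$.

*Step 4: the competing matrix.* Choose $\lambda$ with $\Delta+2\lambda\Pi\succ0$ on $Q$, and put $\Delta'=\Delta+2\lambda(\Pi-x_0x_0^*)$. Then $\Delta'$ has zero data and the same trace as $\Delta$.

Let $x$ equal $x_Q$ on $Q$ and $\eta y$ on the rest of the chain, with $(x_Q,y)$ near $(x_0,y_0)$. By Step 3, (6) has a solution $h$ near $-\lambda x_0$. By Step 2, some $B=O(\eta)$ has the data of $\{\eta y,h\}$. Put

$$U=\Delta'-\{x_Q,h\}-B.$$

For a fixed small $\eta>0$ and all $(x_Q,y)$ in a small neighborhood, $U$ is close to $\Delta+2\lambda\Pi$, and so is positive definite on $Q$. This defines the open set.

For small $t>0$, the matrix

$$X=(x+th)(x+th)^*+tU-t^2hh^*$$

is positive semidefinite and has rank at least $|Q|>r$. Moreover,

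$$X-xx^*=t\big(\{x-x_Q,h\}-B+\Delta'\big).$$

Samples outside the chain share no section with $Q$, so the right side has zero data. Its trace is $t\operatorname{tr}\Delta$. □

## 5. FUTURE WORK

Theorem 3.1 does not decide the real case $W=rL$, and we do not claim that its bound on $N$ is optimal for $r\ge2$. The constants in Theorem 4.1 depend on $r$, $L$, the window and the density, and we have not estimated them. The theorem therefore says nothing about windows that grow with $N$. It also uses all frequencies, whereas Conjecture IV.1 of [2] retains only $4L$ per section. Extending the thresholds to these settings, and to noisy data, remains to be done.
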